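\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\mm}{\mathbf m}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Grid Friction in Sobolev Training of ReLU Neural Operators,\\ with an Application to Burgers' Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural operators are often trained with an $H^1$-loss evaluated on a grid, and the grid is expected not to matter once it is fine. We show that this expectation fails for ReLU Fourier Neural Operators (FNOs) on the circle. The discrete loss converges, but its gradient retains an explicit sawtooth term, proportional to a single number $\kappa_h$ determined by the discrete norm. For every architecture with at least two hidden layers, and almost every initialization at which the last of them acts nonlinearly, the discrete gradient flow converges to the continuum one if and only if $\kappa_h\to0$. Forward differences, centered differences and spectral differentiation give the limits $1$, $1/2$ and $2\log2$. The sawtooth acts as dry friction: below a threshold that does not shrink with the mesh, the kinks of the output do not move. The order $1$ is critical, since the effect disappears for $H^t$-losses with $t<1$ and freezes every kink for the spectral $H^t$-loss with $1<t<3/2$. For a small FNO fitted to a solution of viscous Burgers' equation, every continuum critical point that uses all neurons has excess error of order $N^{-1}$ in the parameter count $N$, whereas local minima of the forward-difference loss realize $N^{-\alpha}$ for every $\alpha\in[0,1]$. Slowly widening the difference stencil restores convergence of the flow.
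\end{abstract}

\noindent\textbf{Keywords:} neural operators, Sobolev training, resolution invariance, gradient flow, spurious local minima, Burgers' equation

\section{Introduction}
A neural operator is defined without reference to a grid, but it is trained on one. For fixed parameters, the discretized FNO \citep{li} converges to the continuum FNO at known rates \citep{lst}, and for related architectures the losses at different resolutions are known to be close \citep{xu}. These results concern values. Training is driven by derivatives with respect to the parameters, which need not converge when the values do.

Our starting point is the study of \citet{hao}, who pairs approximation theorems for ReLU networks with FNO experiments on viscous Burgers' equation. That study identifies a periodic finite-difference loss with the $H^1$-norm, observes a scaling exponent of about $0.19$ against a benchmark of $1$, and rules out the grid as a cause because two resolutions give similar exponents. It leaves the geometry of the Sobolev loss landscape open. We ask the question on which the first and third of these steps depend:
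\begin{quote}
\emph{As the grid is refined, does training with the discrete Sobolev loss converge to training with the Sobolev loss?}
\end{quote}
For ReLU activations and the usual discretizations it does not. Moreover, the size of the discrepancy is asymptotically independent of the resolution, so agreement between two fine grids does not exclude it. Our contributions are:
\begin{enumerate}
\item \textbf{A gradient formula} for the fully discretized FNO of any depth and width, with any $H^t$-loss, $0\le t<3/2$ (Theorem~\ref{thm:grad}).
\item \textbf{A necessary and sufficient condition for convergence of the gradient flow}, and a friction law when it fails (Theorem~\ref{thm:flow}). Near a nondegenerate minimizer, training then stalls for all time (Corollary~\ref{cor:stall}).
\item \textbf{A comparison of the two landscapes for Burgers data}, in which the discrete loss has a local minimum near every configuration of knots (Theorem~\ref{thm:burgers}).
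\end{enumerate}

Sobolev training goes back to \citet{czarnecki}, and \citet{oh} prove that it accelerates gradient flow for certain ReLU models with exactly integrated losses. The work closest to ours concerns losses that sample the exact derivative of a ReLU network at quadrature points. Such a loss is discontinuous in the parameters, and automatic differentiation misses the contribution of the moving kinks, so the gradient is biased \citep{magueresse,taylor,rowan,baharlouei,esteve}. \citet{rowan} also observes a rough landscape numerically. That mechanism is absent here. Our loss uses only grid values and is locally Lipschitz, backpropagation returns its true gradient almost everywhere, and near generic parameters this gradient converges weakly to the correct one. The dynamics nevertheless have the wrong limit.

The mechanism we find is an analogue of the Peierls--Nabarro pinning of a dislocation by a crystal lattice \citep{nabarro}. That small, rapid oscillations of an energy can produce dry friction is known from the theory of wiggly energies \citep{acj,menon}. Here the oscillation is derived from the network, and we prove that it pins every trajectory below a threshold, in any parameter dimension and with no nonresonance assumption. The remedy resembles that of \citet{giles}, who obtain convergent discrete adjoints by spreading a shock over a growing number of cells.

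\section{Sobolev Losses and Their Discretization}
This section defines the continuum and discrete training problems and the parameters at which we compare them.

\subsection{Problem Setup}
Let $\mathcal D$ be a set of $n$ training pairs $(u,y)$ on $\mathbb T=\R/\Z$. The inputs $u:\mathbb T\to\R^{d_0}$ are real analytic, for instance trigonometric polynomials, and may include periodic positional channels. The labels $y:\mathbb T\to\R$ are smooth. With $\sigma(z)=\max(z,0)$ and $v_0=u$, an FNO with $L$ hidden layers is
\begin{equation}\label{eq:fno}
z_l=W_lv_{l-1}+b_l+\sum_{|j|\le K}R_{l,j}\,\widehat v_{l-1}(j)e^{2\pi ijx},\qquad v_l=\sigma(z_l),\qquad \cG_\theta(u)=q\cdot v_L+q_0 ,
\end{equation}
where $R_{l,-j}=\overline{R_{l,j}}$. The vector $\theta\in\R^N$ lists all real parameters. The output generally has kinks, and then lies in $H^t$ only for $t<3/2$. For $0\le t<3/2$ put
\[
\cL(\theta)=\frac1n\sum_{\mathcal D}\|\cG_\theta(u)-y\|_{H^t}^2,\qquad
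\|r\|_{H^t}^2=\sum_{j\in\Z}\omega(j)|\widehat r(j)|^2,\qquad \omega(j)=(1+4\pi^2j^2)^t .
\]

On the grid of spacing $h=1/N_x$, let $\widehat r^{\,h}(j)=h\sum_{x\in h\Z/\Z}r(x)e^{-2\pi ijx}$ and $\Lambda_h=\Z\cap(-N_x/2,N_x/2]$. The discretized network $\cG^h_\theta$ is \eqref{eq:fno} with $\widehat v^{\,h}$ in place of $\widehat v$, and the discrete loss is
\[
\cL_h(\theta)=\frac1n\sum_{\mathcal D}\|\cG^h_\theta(u)-y\|_h^2,\qquad
\|r\|_h^2=\sum_{j\in\Lambda_h}\omega_h(j)|\widehat r^{\,h}(j)|^2 .
\]
We assume that $\omega_h(j)\to\omega(j)$ for each $j$ and that, on $\Lambda_h$ and uniformly in $h$,
\begin{equation}\label{eq:adm}
0\le\omega_h(j)\le C(1+|j|)^{2t},\qquad |\omega_h(j+1)-\omega_h(j)|\le C(1+|j|)^{2t-1}.
\end{equation}
The \emph{friction coefficient} of the discrete norm is
\begin{equation}\label{eq:kappa}
\kappa_h=\sum_{j\in\Lambda_h\setminus\{0\}}\frac{h^3\,\omega_h(j)}{4\sin^2(\pi jh)}\ \asymp\ h\sum_{j\in\Lambda_h\setminus\{0\}}\frac{\omega_h(j)}{j^2}.
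\end{equation}
Since $t<3/2$, we always have $h\kappa_h\to0$.

For $t=1$, a difference quotient across $w$ cells, with $wh\to0$, has $\omega_h(j)=1+4\sin^2(\pi jwh)/(wh)^2$. Parseval's identity gives $\sum_{j\ne0}\sin^2(\pi jwh)/\sin^2(\pi jh)=wN_x-w^2$, so $\kappa_h=1/w+O(h)$. For the spectral norm $\omega_h=\omega$ with $t=1$, $\kappa_h$ tends to $\pi^{-1}\int_{-\pi/2}^{\pi/2}s^2\sin^{-2}s\,ds=2\log 2$. Table~\ref{tab} collects these cases, all of which satisfy \eqref{eq:adm}.

\begin{table}[ht]\centering
\begin{tabular}{llc}\toprule
Order & Discretization & $\lim\kappa_h$\\\midrule
$0\le t<1$ & any & $0$\\
$t=1$ & forward differences ($w=1$) & $1$\\
$t=1$ & centered differences ($w=2$) & $1/2$\\
$t=1$ & spectral & $2\log2$\\
$t=1$ & wide differences ($w\to\infty$, $wh\to0$) & $0$\\
$1<t<3/2$ & spectral & $\infty$\\\bottomrule
\end{tabular}
\caption{Friction coefficients of discrete $H^t$-norms.}\label{tab}
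\end{table}

\subsection{Kinks and Regular Parameters}
We call $\theta$ \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] For each training input, no two components of $z_1,\dots,z_L$ have a common zero, and all their zeros are simple.
\item[(R2)] At each such zero, the jump of $\partial_x\cG_\theta(u)$ is nonzero, or else vanishes for all nearby parameters.
\end{enumerate}
The zeros with nonzero jump are the \emph{kinks}. Over all training inputs, let $\xi=(\xi_1,\dots,\xi_M)$ be their positions, lifted locally to $\R$, and let $J_1,\dots,J_M$ be the jumps.
\begin{enumerate}
\item[(R3)] The Jacobian $D\xi$ has constant rank near $\theta$.
\end{enumerate}
Let $\Pi(\theta)$ be the orthogonal projection onto the span of the $\nabla\xi_k(\theta)$, and let $\Pi^\perp=\mathrm{Id}-\Pi$.

A \emph{kinked family} is a continuous function $r(x;p)$ that is jointly smooth, up to the boundary, between finitely many smooth and pairwise disjoint graphs $x=\xi_k(p)$. Let $\mm$ list the coefficients $\widehat v_{l-1}(j)$ in \eqref{eq:fno}, over all layers and training inputs. The following routine facts are proved in Appendix~\ref{app}.

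\begin{lemma}[Regular parameters]\label{lem:reg}
The regular set is open and has full measure. Near a regular point, if $\mm$ is treated as a free variable close to its true value, all hidden states and outputs are kinked families in $p=(\theta,\mm)$. The squared $H^t$-norm of a kinked family is smooth in $p$, and $\cL$ is smooth on the regular set.
\end{lemma}

\section{The Gradient of the Discrete Loss}
We first treat one kinked family and then the whole network. Define the sawtooth $S(Y)=2\{Y\}-1$ for $Y\notin\Z$, where $\{Y\}$ is the fractional part, and put $S(Y)=[-1,1]$ for $Y\in\Z$.

\begin{lemma}[Sawtooth term]\label{lem:saw}
Let $r$ be a kinked family, and let $J_k$ be the jump of $\partial_xr$ at $\xi_k$. Locally uniformly in $p$, we have $\|r\|_h^2\to\|r\|_{H^t}^2$ and, whenever no $\xi_k$ is a grid point,
\[
\nabla_p\|r\|_h^2=\nabla_p\|r\|_{H^t}^2+\kappa_h\sum_kJ_k^2\,S(\xi_k/h)\,\nabla_p\xi_k+o(1).
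\]
For each fixed $j$, the difference $\widehat r^{\,h}(j)-\widehat r(j)$ is $O(h^2)$, and at those same $p$ its gradient is $O(h)$.
\end{lemma}

\begin{proof}
\emph{Step 1: separating the kinks.}
Let $\beta(x)=\{x\}(1-\{x\})/2$, so that $\beta''=\delta_0-1$. Write $r=\sum_kJ_k\beta(\cdot-\xi_k)+\rho$, and let $\partial$ be a partial derivative in $p$. The remainder $\rho$ is piecewise smooth and $C^1$ in $x$. Differentiating the identity $\rho(\xi_k+)=\rho(\xi_k-)$ in $p$ shows that $\partial\rho$ is continuous in $x$. Hence
\[
\widehat r(j)=O(|j|^{-2}),\qquad \widehat\rho(j)=O(|j|^{-3}),\qquad \partial\widehat\rho(j)=O(|j|^{-2}).
\]
By the aliasing formula $\widehat r^{\,h}(j)=\sum_{l\in\Z}\widehat r(j+lN_x)$, the same bounds hold for the discrete coefficients on $\Lambda_h\setminus\{0\}$, and $\widehat r^{\,h}(j)-\widehat r(j)=O(h^2)$ for fixed $j$. The derivative of this difference is the error of a Riemann sum for a function of bounded variation, so it is $O(h)$. As $2t-4<-1$, dominated convergence gives $\|r\|_h^2\to\|r\|^2_{H^t}$.

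\emph{Step 2: one kink on the grid.}
Write $\xi_k=(g_k+a_k)h$ with $g_k\in\Z$ and $0<a_k<1$, and put $\zeta=2\pi jh$. Up to an additive constant, the second difference of the samples of $\beta(\cdot-\xi_k)$ is $h(1-a_k)$ at $g_kh$, is $ha_k$ at $(g_k+1)h$, and is zero elsewhere. For $j\ne0$, the discrete coefficient of $\beta(\cdot-\xi_k)$ and its derivative in $\xi_k$ are therefore
\[
B_k=-\frac{h^2e^{-ig_k\zeta}(1-a_k+a_ke^{-i\zeta})}{4\sin^2(\zeta/2)}=O(|j|^{-2}),\qquad
B_k'=\frac{he^{-ig_k\zeta}(1-e^{-i\zeta})}{4\sin^2(\zeta/2)}=O(|j|^{-1}).
\]
Multiplying out,
\begin{equation}\label{eq:self}
2\operatorname{Re}\big(\overline{B_k}B_k'\big)=\frac{(2a_k-1)h^3}{4\sin^2(\zeta/2)} .
\end{equation}
By Step 1, frequency $j$ contributes to $\partial\|r\|_h^2$ the amount
\begin{equation}\label{eq:term}
\omega_h(j)\sum_{k,l}J_lJ_k\,\partial\xi_k\cdot2\operatorname{Re}\big(\overline{B_l}B_k'\big)+O(|j|^{2t-4}).
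\end{equation}
By \eqref{eq:self}, the diagonal terms $k=l$ sum over $j\neq0$ to exactly $\kappa_h\sum_kJ_k^2S(\xi_k/h)\partial\xi_k$. For fixed $j$ they are $O(h)$.

\emph{Step 3: distinct kinks.}
For $k\ne l$ we have $\overline{B_l}B_k'=j^{-3}\Phi(\zeta)e^{2\pi ij(g_l-g_k)h}$, with $\Phi$ bounded in $C^1[-\pi,\pi]$ uniformly in $a_l$. By \eqref{eq:adm}, the amplitude $\omega_h(j)j^{-3}\Phi(\zeta)$ is $O(|j|^{2t-3})$, with increments $O(|j|^{2t-4})$. The number $(g_l-g_k)h$ stays away from $\Z$. Summation by parts thus bounds the sum of these terms over $|j|>j_0$ by $Cj_0^{2t-3}$, uniformly in small $h$. The remainder in \eqref{eq:term} obeys the same bound.

\emph{Conclusion.}
In the continuum, \eqref{eq:term} holds with $\omega$ in place of $\omega_h$, with $B_k=-e^{-2\pi ij\xi_k}/(2\pi j)^2$ and with $B_k'=-2\pi ijB_k$. The diagonal terms now vanish, and the same tail bound justifies termwise differentiation. Once the discrete diagonal terms are removed, the two series agree in the limit at each fixed $j$ and have uniformly small tails. Their difference therefore tends to zero.
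\end{proof}

\begin{theorem}[Gradient of the discretized FNO]\label{thm:grad}
Near any regular point, for small $h$, the kinks of $\cG_\theta^h$ have positions $\xi^h(\theta)=\xi(\theta)+O(h^2)$. Put
\[
F_h(\theta)=\Big\{\frac1n\sum_{k=1}^MJ_k(\theta)^2\,s_k\,\nabla\xi_k(\theta)\ :\ s_k\in S\big(\xi_k^h(\theta)/h\big)\Big\}.
\]
Then, locally uniformly on the regular set, $\cL_h\to\cL$ and the Clarke subdifferential satisfies
\begin{equation}\label{eq:grad}
\partial\cL_h(\theta)\subset\nabla\cL(\theta)+\kappa_hF_h(\theta)+o(1).
\end{equation}
\end{theorem}

\begin{proof}
The continuum coefficients $\mm(\theta)$ and the discrete coefficients $\mm^h(\theta)$ are computed layer by layer, as the exact or discrete Fourier coefficients of a kinked family that depends on $\theta$ and on the coefficients of earlier layers. Discard the $\theta$ at which a discrete pre-activation vanishes at a grid point. They form a null set, as one sees by varying the bias of that neuron. Induction over the layers, using the last assertion of Lemma~\ref{lem:saw}, gives $\mm^h-\mm=O(h^2)$ everywhere and $D\mm^h-D\mm=O(h)$ off the null set. Consequently $\xi^h-\xi=O(h^2)$, the jumps change by $O(h^2)$, and $D\xi^h-D\xi=O(h)$.

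Apply Lemma~\ref{lem:saw} to each residual at $p=(\theta,\mm^h(\theta))$ and use the chain rule. This gives $\cL_h\to\cL$. It also gives \eqref{eq:grad} off the null set, with an additional error $O(h+h\kappa_h)=o(1)$. The Clarke subdifferential is the convex hull of the limits of gradients taken outside any null set. Since $\xi^h$ is continuous and $S$ has closed graph and convex values, \eqref{eq:grad} holds everywhere.
\end{proof}

\section{Resolution Invariance and Friction}
The sawtooth has mean zero, and the terms belonging to different kinks can cancel. The next lemma shows that they cannot keep cancelling while the kinks move. We write $|\Delta\xi|$ for the maximum-norm displacement of $\xi$ between the endpoints of a curve.

\begin{lemma}[No persistent cancellation]\label{lem:cancel}
Every regular point $\theta_*$ has a neighborhood $U$ and a constant $\mu>0$ with the following property. Let $A_h=\{\theta\in U:\dist(0,F_h(\theta))\le\mu\}$. For all small $h$ and every absolutely continuous curve $\theta:[a,b]\to U$,
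\[
\int_{\{\tau:\ \theta(\tau)\notin A_h\}}|\Pi\dot\theta|\,d\tau\ \ge\ \mu\,(|\Delta\xi|-h).
\]
\end{lemma}

\begin{proof}
We may assume $M\ge1$. Partition $\R^M$ into \emph{faces}, the products of sets of the form $\{g\}$ or $(g,g+1)$ with $g\in\Z$. Put $X=\xi/h$ and $Y=\xi^h/h$, so that $X-Y=O(h)$. Let $G=D\xi(\theta_*)$ and $c_k=J_k(\theta_*)^2/n>0$.

\emph{Step 1: $A_h$ occupies a small part of each face.}
Suppose $\theta,\theta'\in A_h$ have $Y,Y'$ in the same face. In this step $o(1)$ tends to zero with $h$ and the diameter of $U$. By the constant rank theorem, $\xi(U)$ lies in a submanifold whose tangent space at $\xi(\theta_*)$ is the range of $G$. Since $|Y-Y'|_\infty<1$, there is a vector $e$ with $|e|\le C$ and $Y-Y'=Ge+o(1)$.

Choose $f\in F_h(\theta)$ and $f'\in F_h(\theta')$ of norm at most $\mu$, with coefficients $s_k,s_k'$. For each $k$, either $Y_k=Y_k'$ or $s_k-s_k'=2(Y_k-Y_k')$. Hence
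\[
2C\mu\ \ge\ (f-f')\cdot e=\sum_kc_k(s_k-s_k')(Ge)_k+o(1)=2\sum_kc_k(Y_k-Y_k')^2+o(1).
\]
For sufficiently small $\mu$, $U$ and $h$, it follows that $|X-X'|_\infty\le7^{-M}/2$.

\emph{Step 2: moving by one cell.}
Starting from $a$, cut the time interval each time that $X$ first reaches maximum-norm distance $1$ from its value at the preceding cut. This gives at least $|\Delta\xi|/h-1$ complete pieces. On one piece, let $\varphi(\tau)$ be the distance of $X(\tau)$ from its initial value. The function $\varphi$ is absolutely continuous, has range $[0,1]$, and satisfies $|\dot\varphi|\le C|\Pi\dot\theta|/h$.

On this piece $Y$ stays in an open cube of side $3$, so it meets at most $7^M$ faces. By Step 1, the times spent in $A_h$ account for a set of values of $\varphi$ of measure at most $1/2$. The integral of $|\dot\varphi|$ over the remaining times is thus at least $1/2$. Sum over the pieces and decrease $\mu$ if necessary, which only shrinks $A_h$.
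\end{proof}

A \emph{discrete flow} is any absolutely continuous solution of $\dot\theta_h\in-\partial\cL_h(\theta_h)$. Local solutions exist because $\partial\cL_h$ is upper semicontinuous with compact convex values. We use one published result: for a locally Lipschitz semialgebraic function, such as $\cL_h$, every solution satisfies
\begin{equation}\label{eq:energy}
\cL_h(\theta_h(a))-\cL_h(\theta_h(b))=\int_a^b|\dot\theta_h|^2\,d\tau
\end{equation}
\citep[Section 5]{davis}. As $\cL_h\ge0$, discrete flows exist for all time. If they start at a fixed regular $\theta_0$, their velocities are bounded in $L^2$, so subsequences converge locally uniformly and weakly in $H^1_{\rm loc}$. We call the limits \emph{limit trajectories}. The \emph{continuum flow} solves $\dot\theta=-\nabla\cL(\theta)$, $\theta(0)=\theta_0$, for as long as it remains regular.

\begin{theorem}[Sharp criterion and friction law]\label{thm:flow}
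Let $\theta_0$ be regular, and let $h\to0$ along a sequence with $\kappa_h\to\kappa\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\kappa=0$, the discrete flows converge to the continuum flow, uniformly on compact subintervals of its interval of existence.
\item[(ii)] If $\kappa>0$ and $D\xi(\theta_0)\nabla\cL(\theta_0)\ne0$, no limit trajectory agrees with the continuum flow on any interval $[0,T]$, $T>0$. When $L\ge2$, the condition holds for almost every $\theta_0$ at which a component of $z_L$ changes sign on some training input.
\item[(iii)] Every regular point has a neighborhood $U$ and a constant $\gamma>0$, independent of the labels and of the discrete norm, such that every limit trajectory satisfies
\begin{equation}\label{eq:frozen}
\dot\theta=-\Pi^\perp\nabla\cL(\theta),\qquad\text{and hence}\qquad \frac{d}{d\tau}\xi(\theta)=0,
\end{equation}
while it lies in $\{\theta\in U:|\Pi\nabla\cL(\theta)|<\gamma\kappa\}$. If $\kappa=\infty$, then \eqref{eq:frozen} holds on the entire regular set.
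\end{enumerate}
\end{theorem}

Every sequence $\kappa_h$ has a subsequence converging in $[0,\infty]$. For the initializations in (ii), training is therefore resolution invariant if and only if $\kappa_h\to0$.

\begin{proof}
\emph{Step 1: the limit equations.}
Let $\theta_h\to\theta$ on an interval $[a,b]$ on which $\theta$ is regular. Theorem~\ref{thm:grad} gives
\begin{equation}\label{eq:incl}
\dot\theta_h\in-\nabla\cL(\theta_h)-\kappa_hF_h(\theta_h)+o(1).
\end{equation}
The sets $F_h$ are bounded, so $\kappa=0$ implies $\dot\theta=-\nabla\cL(\theta)$. Uniqueness for this equation proves (i). In general $\Pi^\perp F_h=\{0\}$, so $\Pi^\perp\dot\theta_h\to-\Pi^\perp\nabla\cL(\theta)$ uniformly, and $\Pi^\perp\dot\theta=-\Pi^\perp\nabla\cL(\theta)$. Subtracting this component from \eqref{eq:energy} gives
\begin{equation}\label{eq:normal}
\lim_{h\to0}\int_a^b|\Pi\dot\theta_h|^2=\cL(\theta(a))-\cL(\theta(b))-\int_a^b|\Pi^\perp\nabla\cL|^2=-\int_a^b\Pi\nabla\cL\cdot\Pi\dot\theta .
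\end{equation}

\emph{Step 2: the friction law.}
Take $U$ and $\mu$ from Lemma~\ref{lem:cancel}, with $U$ so small that $|\Pi v|\le C_1|D\xi\,v|_\infty$ on $U$ for all $v$. This is possible by (R3). Let $\gamma=\min\{\mu/4,\mu^2/(4C_1)\}$, and suppose that $\theta([a,b])$ lies in the set in (iii). By \eqref{eq:incl}, for small $h$ we have $|\Pi\dot\theta_h|\ge\mu\kappa_h/2$ whenever $\theta_h\notin A_h$. Lemma~\ref{lem:cancel} yields
\begin{equation}\label{eq:friction}
\int_a^b|\Pi\dot\theta_h|^2\ \ge\ \tfrac12\mu^2\kappa_h\big(|\xi(\theta_h(b))-\xi(\theta_h(a))|_\infty-h\big).
\end{equation}
If $\kappa=\infty$, then \eqref{eq:normal} forces $\xi(\theta(b))=\xi(\theta(a))$. If $\kappa<\infty$, it gives
\[
\tfrac12\mu^2\kappa\,|\xi(\theta(b))-\xi(\theta(a))|_\infty\le\tfrac14\mu^2\kappa\int_a^b|\dot\xi|_\infty .
\]
This holds on every subinterval, so Lebesgue differentiation gives $\dot\xi=0$ almost everywhere. In both cases $\Pi\dot\theta=0$, which proves (iii).

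\emph{Step 3: failure of convergence.}
Suppose $\kappa>0$ and a limit trajectory is the continuum flow on $[0,T]$. Shrink $T$ so that it stays in the neighborhood $U$ of $\theta_0$. By \eqref{eq:energy},
\[
\int_0^T|\dot\theta_h|^2\to\cL(\theta_0)-\cL(\theta(T))=\int_0^T|\dot\theta|^2 .
\]
Thus $\dot\theta_h\to-\nabla\cL(\theta)$ strongly in $L^2$, and \eqref{eq:incl} shows that $\dist(0,F_h(\theta_h))\to0$ in $L^2$. On every subinterval, Lemma~\ref{lem:cancel} gives
\[
\mu^2(|\Delta\xi|-h)\le\int\dist(0,F_h(\theta_h))\,|\dot\theta_h|\to0 .
\]
Hence $\xi$ is constant along the continuum flow, and $D\xi(\theta_0)\nabla\cL(\theta_0)=0$.

\emph{Step 4: almost every initialization.}
Let $\mathcal B$ be the set of regular $\theta$ at which all entries of $q$ are nonzero and some component $z_{L,i}$ has a zero on a training input. That zero is a kink $\xi_k$. With $b=b_{L,i}$ we have $\partial_b\xi_k\ne0$, and $\xi_k$ does not depend on the other entries of $b_L$ or on $q,q_0$. Only the zeroth Fourier mode of the output depends on $q_0$, so
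\[
\partial_{q_0}\partial_b\cL=\frac{2q_i}n\sum_{\mathcal D}|\{z_{L,i}>0\}|\ne0 .
\]
Therefore $\partial_b\cL\ne0$ for almost every $\theta\in\mathcal B$.

For $\lambda,\eta>0$, let $T_{\lambda,\eta}$ multiply the parameters of layer $L-1$ by $\lambda$, multiply $W_L$ and the $R_{L,j}$ by $\eta/\lambda$, multiply $b_L$ by $\eta$, and divide $q$ by $\eta$. This linear map preserves $\cL$, $\xi$ and $\mathcal B$. Hence
\[
(\nabla\xi_k\cdot\nabla\cL)(T_{\lambda,\eta}\theta)=a_0+a_1\lambda^{-2}+a_2\lambda^2\eta^{-2}+\eta^{-2}\,\partial_b\xi_k(\theta)\,\partial_b\cL(\theta),
\]
where $a_0,a_1,a_2$ depend only on $\theta$. For almost every $\theta\in\mathcal B$ this is a nonzero Laurent polynomial, and so is nonzero for almost every $(\lambda,\eta)$. By Fubini's theorem, some fixed $T_{\lambda,\eta}$ maps almost all of $\mathcal B$ into $\{D\xi\,\nabla\cL\ne0\}$. This map is a linear bijection of $\mathcal B$, which completes (ii).
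\end{proof}

\begin{remark}[Coercivity excludes resolution invariance]
If $\|\cdot\|_h$ controls the $H^1$-norm of the trigonometric interpolant uniformly in $h$, then $\omega_h(j)\ge cj^2$, and \eqref{eq:kappa} gives $\liminf\kappa_h>0$. No discrete norm satisfying \eqref{eq:adm} therefore has both this property and resolution-invariant training. Wide differences give up the former and achieve the latter.
\end{remark}

Part (iii) freezes the kinks in a fixed neighborhood of any regular critical point, on bounded time intervals. Near a nondegenerate minimizer they are frozen for all time. Nondegeneracy must allow for the \emph{rescalings}, which multiply the incoming parameters of a hidden neuron, including its bias, by a positive number and divide its outgoing parameters by the same number.

\begin{corollary}[Permanent stalling]\label{cor:stall}
Suppose $\liminf\kappa_h>0$. Let $\theta_*$ be a regular local minimizer of $\cL$ at which the kernel of the Hessian is the tangent space to the rescaling orbit. There is $c>0$ such that, for every $\theta_0$ near $\theta_*$, the loss along the continuum flow tends to $\cL(\theta_*)$, whereas all discrete flows satisfy
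\[
\lim_{h\to0}\sup_{\tau\ge0}|\xi(\theta_h(\tau))-\xi(\theta_0)|=0,\qquad
\liminf_{h\to0}\inf_{\tau\ge0}\cL(\theta_h(\tau))\ge\cL(\theta_*)+c\,|\xi(\theta_0)-\xi(\theta_*)|^2 .
\]
\end{corollary}

\begin{proof}
Let $I$ list, for each hidden neuron, the squared norm of its incoming parameters minus that of its outgoing parameters. The gradients of its components generate the rescalings. They are thus orthogonal to $\nabla\cL$, $\partial\cL_h$ and the $\nabla\xi_k$, and all flows conserve $I$, as in \citet{du}. They are linearly independent, by induction over the layers, since (R1) excludes a neuron whose incoming parameters all vanish.

Choose local coordinates $(I,\chi,\psi)$, where $\chi$ is a maximal subfamily of the $\xi_k$ with independent gradients. By (R3), $\xi$ is a function of $\chi$. For each fixed $I$ near $I(\theta_*)$, the loss is uniformly strongly convex in $(\chi,\psi)$. Its minimum lies on the orbit of $\theta_*$, where $\chi=\chi(\theta_*)$. This proves the assertion about the continuum flow and the bound $\cL\ge\cL(\theta_*)+c|\xi-\xi(\theta_*)|^2$. Because $\cL_h$ decreases and converges uniformly to $\cL$, it also shows that discrete flows remain forever in any prescribed neighborhood of $\theta_*$, once $\theta_0$ is close enough and $h$ is small.

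Fix $0<\kappa_0<\liminf\kappa_h$ and put $\ell(\chi)=\min_\psi\cL(I(\theta_0),\chi,\psi)$. Choose the neighborhood so small that $|\nabla\cL|<\gamma\kappa_0$ there and $\ell$ is $(\mu^2\kappa_0/4)$-Lipschitz in the maximum norm. On each $[0,T]$, the discrete flows converge to the solution $\theta$ of \eqref{eq:frozen}. This is the gradient flow of $\cL$ with $I$ and $\chi$ fixed, so $\varepsilon(T):=\cL(\theta(T))-\ell(\chi(\theta_0))\to0$ as $T\to\infty$. For $\tau\ge T$, apply \eqref{eq:friction} and \eqref{eq:energy} to $\theta_h$ on $[T,\tau]$ and use $\cL\ge\ell(\chi)$:
\[
\tfrac12\mu^2\kappa_0(|\Delta\xi|-h)\le\cL(\theta_h(T))-\cL(\theta_h(\tau))+o(1)\le\varepsilon(T)+\tfrac14\mu^2\kappa_0|\Delta\xi|+o(1).
\]
The errors are uniform in $\tau$. Let $h\to0$ and then $T\to\infty$ to obtain the first limit. The second follows from the quadratic lower bound.
\end{proof}

\section{Application to Burgers' Equation}
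The threshold in Theorem~\ref{thm:flow} is positive, but its proof gives no useful size. We now give an example in which the sawtooth creates a local minimum near every configuration of knots, at every width.

Let $\cG$ be the time-one solution operator of $u_t+uu_x=\nu u_{xx}$ on $\mathbb T$, with $\nu>0$. Take the $H^1$-loss and the single training pair
\[
u(x)=-\tfrac18+A\cos2\pi x,\qquad y=\cG(u).
\]
For small $A$, this input lies in the $H^1$-ball of radius $0.3$ used by \citet{hao}. Take $L=1$, $K=0$ and width $m+1$, so that $N=4m+5$. The output is a linear spline in $z=\cos2\pi x$. Splitting $y$ into its even and odd parts gives
\[
\cL(\theta)=\|y_{\rm odd}\|_{H^1}^2+\cE(\theta)^2,\qquad \cE(\theta)=\|\cG_\theta(u)-y_{\rm even}\|_{H^1}.
\]
The \emph{excess error} $\cE$ is the part that added width can reduce. Let $\mathcal S_m$ be the following open set of parameters that use all neurons: $m$ pre-activations vanish at \emph{knots} $-1<e_1<\dots<e_m<1$, the last is nonconstant and positive on $[-1,1]$, and all entries of $q$ are nonzero. Let $g_e$ be the best $H^1(\mathbb T)$-approximation of $y_{\rm even}$ by splines in $z$ with knots $e$.

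\begin{theorem}[Every exponent occurs]\label{thm:burgers}
For each $\nu>0$ and all sufficiently small $A>0$, the following hold for $m\ge2$, with implicit constants depending only on $A$ and $\nu$.
\begin{enumerate}
\item[(i)] The continuum loss has critical points in $\mathcal S_m$, and all of them satisfy $\cE\asymp N^{-1}$.
\item[(ii)] Let $\cL_h$ use forward differences or spectral differentiation. For every knot vector $e$ and all small $h$, there are local minimizers $\theta_h\in\mathcal S_m$ of $\cL_h$ whose outputs converge to $g_e$ in $H^1$. At least $(1-o(1))(N_x/2)^m/m!$ distinct outputs are attained at local minimizers.
\item[(iii)] For every $\alpha\in[0,1]$ and all $h<h_0(m,\alpha)$, these discrete losses have a local minimizer in $\mathcal S_m$ with $\cE\asymp N^{-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the target is convex in $z$.}
Put $\bar\nu=4\pi^2\nu$. By the Cole--Hopf formula, the solution depends analytically on $A$ in every $C^k$-norm. Expanding the equation in $A$ gives
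\[
\cG(A\cos2\pi x)=Ae^{-\bar\nu}\cos2\pi x+A^2B\sin4\pi x+O(A^3),\qquad B=\frac{\pi(e^{-2\bar\nu}-e^{-4\bar\nu})}{2\bar\nu}>0 .
\]
By Galilean invariance, $y(x)+1/8$ is this function evaluated at $x+1/8$. Hence $y_{\rm even}=f(z)$, with
\[
f(z)=-\tfrac18+2^{-1/2}Ae^{-\bar\nu}z+A^2B(2z^2-1)+O(A^3)\quad\text{in }C^3[-1,1].
\]
The remainder is controlled in $C^3$ because its cosine coefficients, which are its Chebyshev coefficients in $z$, decay faster than any power. Dividing target and outputs by $4A^2B$, we may assume $0.9\le f''\le1.1$ and $|f'''|\le0.1$.

Put $e_0=-1$, $e_{m+1}=1$, $I_i=(e_i,e_{i+1})$ and $\varpi(z)=\sqrt{1-z^2}$. Describe a spline by its knots, its slopes $\lambda_i$ on $I_i$, and its value at $-1$. The map from $\mathcal S_m$ to these coordinates is a submersion onto the splines with $m$ genuine knots. Critical points therefore correspond and local minima lift, so we work in these coordinates. For a function $r$ of $z$,
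\[
\|r\|_{H^1}^2=\frac1\pi\int_0^\pi r(\cos\phi)^2\,d\phi+4\pi\int_{-1}^1r'(z)^2\varpi(z)\,dz .
\]

\emph{Step 2: the optimal slopes interlace.}
Fix $e$ and let $r=g_e-f$, which has mean zero in $\phi$. Define
\[
P(\cos\phi)=\frac1{4\pi^2\sin\phi}\int_0^\phi r(\cos\psi)\,d\psi,\qquad \Psi=f'-P .
\]
Integration by parts gives, for every Lipschitz $v$,
\begin{equation}\label{eq:pair}
\langle r,v\rangle_{H^1}=4\pi\int_{-1}^1(r'+P)\,v'\,\varpi\,dz .
\end{equation}
Thus $\lambda_i$ is the $\varpi$-weighted average of $\Psi$ on $I_i$.

Let $Q=\sup|r'|$. The mean of $|z-\cos\phi|$ over $\phi$ is at most $1$, so $|r|\le Q$. Integrating from the nearer of $0$ and $\pi$ then gives $|P|\le Q/(8\pi)$. It follows that $Q\le2.2+Q/(8\pi)$, whence $Q\le2.3$. Next,
\[
-4\pi^2\sin^3\phi\;P'(\cos\phi)=r(\cos\phi)(\sin\phi-\phi\cos\phi)+\cos\phi\int_0^\phi\big(r(\cos\phi)-r(\cos\psi)\big)\,d\psi .
\]
For $\phi\le\pi/2$, each term on the right is at most $Q(\sin\phi-\phi\cos\phi)\le Q\sin^3\phi$ in modulus. The other half of the interval is symmetric, so $|P'|\le Q/(2\pi^2)<0.12$. Differentiating $zP-(1-z^2)P'=r/(4\pi^2)$ gives $(1-z^2)|P''|\le3|P'|+|P|+Q/(4\pi^2)<0.6$ almost everywhere. Altogether,
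\begin{equation}\label{eq:psi}
\tfrac34\le\Psi'\le\tfrac54,\qquad(1-z^2)|\Psi''|\le\tfrac34,\qquad \lambda_{i-1}<\Psi(e_i)<\lambda_i .
\end{equation}
In particular, $d_i=\lambda_i-\lambda_{i-1}>0$. Increasing $e_i$ replaces the slope $\lambda_i$ by $\lambda_{i-1}$ on a short interval. The derivative part of the loss changes at the rate $4\pi\varpi[(\lambda_{i-1}-f')^2-(\lambda_i-f')^2]$, and the $L^2$ part at the rate $-8\pi\varpi d_iP$, both evaluated at $e_i$. At $g_e$ we therefore have
\begin{equation}\label{eq:knot}
\partial_{e_i}\cL=4\pi\varpi(e_i)\,d_i^2\,\Gamma_i,\qquad \Gamma_i=\frac{2\Psi(e_i)-\lambda_{i-1}-\lambda_i}{d_i}\in(-1,1).
\end{equation}
We also have
\begin{equation}\label{eq:error}
\|g_e-f\|_{H^1}^2\asymp\sum_{i=0}^m|I_i|^2\int_{I_i}\varpi .
\end{equation}
For the upper bound, match $f'$ at one point of each $I_i$, match the mean, and use Poincar\'e's inequality on $\mathbb T$. For the lower bound, use $f''\ge0.9$ and the fact that, on the middle half of $I_i$, the concave function $\varpi$ is at least $\frac14\max_{I_i}\varpi$.

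\emph{Step 3: discrete local minima.}
The knot $e_i$ produces two kinks $\pm\xi_i$, with $\xi_i=\arccos(e_i)/(2\pi)$. Each has jump $2\pi\varpi(e_i)d_i$, and $\partial_{e_i}\xi_i=-1/(2\pi\varpi(e_i))$. As $S$ is odd, their sawtooth terms add. On any neighborhood of $g_e$ of small radius $\delta$, Lemma~\ref{lem:saw} and \eqref{eq:knot} give
\begin{equation}\label{eq:inward}
\partial_{e_i}\cL_h=4\pi\varpi(e_i)\,d_i^2\,\big(\Gamma_i-\kappa_hS(\xi_i/h)\big)+O(\delta)+o(1).
\end{equation}
Here $\varpi(e_i)$, $d_i$ and $\Gamma_i$ are evaluated at $g_e$.

Minimize $\cL_h$ over the compact set on which each $\xi_i$ lies in a closed grid cell containing its original value, and the vector of remaining coordinates is within $\delta$ of that of $g_e$. The loss $\cL$ is a positive definite quadratic in that vector, the knots vary by $O(h)$, and $\cL_h\to\cL$ uniformly. For small $h$, the minimum is thus not attained at distance $\delta$. At the two ends of a grid cell, $S$ tends to $-1$ and $1$. Since $|\Gamma_i|<1\le\lim\kappa_h$, formula \eqref{eq:inward} shows that, for small $\delta$ and $h$, moving $\xi_i$ from either end into the cell strictly decreases $\cL_h$. The formula extends to the boundary by one-sided limits, because $\cL_h$ is a polynomial in the spline coordinates on this compact set. The minimizer is therefore interior, and it converges to $g_e$ as $h\to0$.

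The argument is uniform on compact sets of knot vectors. Hence all but a fraction $o(1)$ of the choices of $m$ distinct grid cells in $(0,1/2)$ contain a local minimizer, which proves (ii). For (iii), take one central interval of length $m^{-2\alpha/3}$ and divide the other knots evenly between its two sides, with equal spacing on each. Then \eqref{eq:error} is of order $m^{-2\alpha}+m^{-2}\asymp m^{-2\alpha}$.

\emph{Step 4: continuum critical points.}
A best spline with at most $m$ knots exists: along a subsequence of a minimizing sequence the knots converge, and a weak limit is affine between the limiting knots. This spline equals $g_e$ for any $m$-knot vector $e$ containing its knots. Since all $d_i>0$, it gives a critical point in $\mathcal S_m$. The bound $\cE\gtrsim m^{-1}$ follows for every $e$ from \eqref{eq:error}, by H\"older's inequality applied to the lengths $|I_i\cap[-\frac12,\frac12]|$.

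Now consider any critical point. Its output is $g_e$, and $\Gamma_i=0$ for all $i$. Together with the formula for the slopes, these are the centroid and midpoint conditions of scalar quantization \citep{lloyd}. Put
\[
\eta_i=\Psi(e_i)-\lambda_{i-1}=\lambda_i-\Psi(e_i).
\]
The centroid of a nonnegative concave weight lies in the middle third of its interval, so \eqref{eq:psi} gives $|I_{i-1}|\asymp\eta_i\asymp|I_i|$. Hence $1-|e_i|\gtrsim\eta_i$, and $\varpi\lesssim\varpi(e_i)$ on $I_{i-1}\cup I_i$. In particular, a knot $e_*$ bounding an interval whose closure contains $0$ has $\varpi(e_*)\gtrsim1$. Let $\eta_*$ be the corresponding value of $\eta_i$.

The function $\rho=\varpi/\Psi'$ satisfies $|(\log\rho)'|\le2/(1-z^2)$ by \eqref{eq:psi}. For $1\le i<m$, the substitution $X=\Psi(z)-\lambda_i$ in $\int_{I_i}(\Psi-\lambda_i)\varpi=0$ gives $\int_{-\eta_i}^{\eta_{i+1}}X\rho\,dX=0$. Thus $\eta_{i+1}^2\rho(z')=\eta_i^2\rho(z'')$ for some $z',z''\in\overline{I_i}$, and
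\[
|\log(\eta_{i+1}/\eta_i)|\le\int_{I_i}\frac{dz}{1-z^2}.
\]
Sum from $e_*$ and use $|\operatorname{artanh}z|\le\log(2/\varpi(z))$. For every $0\le i\le m$ and $z\in I_i$ we obtain
\[
\eta_*\varpi(z)\lesssim|I_i|\lesssim\eta_*/\varpi(z).
\]
Since $1/\varpi$ is integrable, the left inequality gives $m+1=\sum_i\int_{I_i}|I_i|^{-1}dz\lesssim1/\eta_*$. The right inequality and \eqref{eq:error} give $\cE^2\lesssim\eta_*^2\lesssim m^{-2}$, which proves (i).
\end{proof}

\section{Conclusions}
For ReLU FNOs on the circle, a consistent discretization of the Sobolev loss need not give a consistent discretization of training. The deciding quantity is $\kappa_h$, which depends only on the discrete norm. When it tends to zero, the gradient flows converge. Otherwise the kinks meet a friction that survives refinement, and this is the case for the three standard discretizations of $H^1$. In the Burgers example, the same term turns a landscape with one scaling exponent into one with every exponent between $0$ and $1$.

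\section{Discussion and Future Work}
First, we do not claim to explain the measured exponent $0.19$. The experiments of \citet{hao} use Adam, many samples and four Fourier layers, and their activation is not specified. Theorem~\ref{thm:burgers} concerns one sample and the smallest architecture, and it establishes that the poor minima exist, not that training selects them. Theorem~\ref{thm:grad} describes the gradient supplied to any optimizer, but the friction law is proved only for gradient flow. An optimizer whose steps move a kink across many cells may experience the sawtooth as noise instead. Varying the stencil width at a fixed resolution would test for the effect, since it changes $\kappa_h$.

Second, the constant $\gamma$ obtained from Lemma~\ref{lem:cancel} deteriorates exponentially with the number of kinks. The true threshold for large training sets, and the limiting velocity above it, remain open. Finally, it would be useful to treat higher dimensions, where the kinks are hypersurfaces, and smooth activations whose transition width is comparable to the mesh.

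\begin{thebibliography}{99}\small
\bibitem[Abeyaratne et~al.(1996)]{acj} R.~Abeyaratne, C.~Chu, and R.~D. James. Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy. \emph{Philosophical Magazine A}, 73:457--497, 1996.
\bibitem[Baharlouei et~al.(2026)]{baharlouei} S.~Baharlouei, I.~Brevis, R.~Menezes, D.~Pardo, and K.~G. van der Zee. Exact integration of ReLU-type neural networks for solving PDEs. arXiv:2611.34085, 2026.
\bibitem[Czarnecki et~al.(2017)]{czarnecki} W.~M. Czarnecki, S.~Osindero, M.~Jaderberg, G.~\'Swirszcz, and R.~Pascanu. Sobolev training for neural networks. \emph{NeurIPS}, 2017.
\bibitem[Davis et~al.(2020)]{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Foundations of Computational Mathematics}, 20:119--154, 2020.
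\bibitem[Du et~al.(2018)]{du} S.~S. Du, W.~Hu, and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Esteve-Yag\"ue et~al.(2026)]{esteve} C.~Esteve-Yag\"ue, R.~Tsai, and S.~Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716, 2026.
\bibitem[Giles and Ulbrich(2010)]{giles} M.~Giles and S.~Ulbrich. Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws, Parts 1 and 2. \emph{SIAM Journal on Numerical Analysis}, 48:882--921, 2010.
\bibitem[Hao(2026)]{hao} N.~Hao. Quantitative Sobolev approximation bounds for neural operators with empirical validation on Burgers' equation. arXiv:2605.08170, 2026.
\bibitem[Lanthaler et~al.(2024)]{lst} S.~Lanthaler, A.~M. Stuart, and M.~Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.
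\bibitem[Li et~al.(2020)]{li} Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar. Fourier neural operator for parametric partial differential equations. arXiv:2010.08895, 2020.
\bibitem[Lloyd(1982)]{lloyd} S.~P. Lloyd. Least squares quantization in PCM. \emph{IEEE Transactions on Information Theory}, 28:129--137, 1982.
\bibitem[Magueresse and Badia(2023)]{magueresse} A.~Magueresse and S.~Badia. Adaptive quadratures for nonlinear approximation of low-dimensional PDEs using smooth neural networks. arXiv:2303.11617, 2023.
\bibitem[Menon(2002)]{menon} G.~Menon. Gradient systems with wiggly energies and related averaging problems. \emph{Archive for Rational Mechanics and Analysis}, 162:193--246, 2002.
\bibitem[Nabarro(1947)]{nabarro} F.~R.~N. Nabarro. Dislocations in a simple cubic lattice. \emph{Proceedings of the Physical Society}, 59:256--272, 1947.
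\bibitem[Oh et~al.(2025)]{oh} J.~K. Oh, H.~Lyu, and H.~Son. Sobolev acceleration for neural networks. arXiv:2509.19773, 2025.
\bibitem[Rowan(2025)]{rowan} C.~Rowan. On the failure of ReLU activation for physics-informed machine learning. arXiv:2512.11184, 2025.
\bibitem[Taylor et~al.(2024)]{taylor} J.~M. Taylor, D.~Pardo, and J.~Mu\~noz-Matute. Regularity-conforming neural networks (ReCoNNs) for solving partial differential equations. arXiv:2405.14110, 2024.
\bibitem[Xu et~al.(2026)]{xu} G.~Xu, J.~Tang, and J.~Li. Discretization-invariant unrolled image reconstruction with Nemytskii neural operators. arXiv:2611.35259, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:reg}}\label{app}

\subsection{Regular Parameters Are Generic}
Order the neurons by layer, and suppose (R1) holds for those preceding a given neuron. Its pre-activation is its bias $b$ plus a piecewise smooth function that does not depend on $b$. It suffices that $-b$ avoid the critical values of this function and its values at the finitely many earlier zeros. By the theorems of Sard and Fubini, (R1) holds almost everywhere.

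Under (R1), all other neurons have constant sign near a given zero. The pre-activation is thus analytic in $(x,\theta,\mm)$ there, and the zero continues analytically. The hidden states and outputs are therefore kinked families. Their Fourier coefficients are integrals of analytic functions between analytic endpoints, so $\mm(\theta)$ is analytic, by induction over the layers. It follows that (R1) is an open condition and that the zeros are analytic in $\theta$.

The Fourier terms in \eqref{eq:fno} are smooth in $x$. At a zero of a pre-activation $z$, the jump of $\partial_x\cG_\theta(u)$ is thus $|\partial_xz|$ times one of finitely many polynomials in the $W_l$ and $q$, selected by the locally constant signs of the other neurons. Hence (R2) holds off a null set. An analytic map has locally constant rank off a null set, which gives (R3). Both conditions are open.

\subsection{Smoothness of the Loss}
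Using disjoint cutoffs centered at the moving breakpoints, write a kinked family as $r=r_0+\sum_kr_k(\cdot-\xi_k(p))$. Here $r_0$ is jointly smooth, and each $r_k$ has its only breakpoint at the fixed point $0$. All parameter derivatives of $r_k$ are continuous and piecewise smooth in $x$, so $p\mapsto r_k$ is smooth with values in $H^t$ for $t<3/2$. Now expand $\|r\|_{H^t}^2$. The diagonal terms are smooth by translation invariance. The terms containing $r_0$ are smooth because the translation can be moved onto $r_0$. The other terms pair functions with disjoint supports, and the kernel of $(1-\partial_x^2)^t$ is smooth off the diagonal. Thus $\|r\|_{H^t}^2$ is smooth in $p$, and composing with $\mm(\theta)$ shows that $\cL$ is smooth. \qed

\end{document}
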